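# Weisfeiler–Leman at the threshold: When more expressivity stops mattering

Claude

*Autonomous unpublished manuscript*

## Abstract

The 1-dimensional Weisfeiler–Leman algorithm (1-WL) identifies almost every graph. Distinguishing power therefore cannot explain why more expressive architectures help on typical inputs. We determine when they help on dense Erdős–Rényi graphs of order $n$. Describing the 1-WL by homomorphism counts from forests, we prove an all-or-nothing transition at forests with $2\log_\alpha n$ vertices, where $\alpha\approx2.956$ is Otter's constant. Below this size, no function of the counts predicts the signed count of any pattern containing a cycle. Above it, the counts determine the graph up to isomorphism, and a linear readout recovers all signed cycle counts. The lower bound extends to message-passing networks with arbitrary updates and vertex identifiers that aggregate $o(n)$ bits per vertex. Consequently, the standard 1-WL kernels need exponentially many samples on tasks that subgraph counts solve with constantly many. For cycles, we also determine the best margin of features that aggregate $n^{o(1)}$ bits per vertex. It is smaller than that of subgraph counts by a factor $n^{1/2+o(1)}$.

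## 1 Introduction

Message-passing graph neural networks (MPNNs) and many graph kernels distinguish no more graphs than the 1-WL [21, 27, 31]. This has motivated stronger architectures, for instance ones supplied with subgraph counts [2, 4], which often predict better.

Franks, Morris, Velingker, and Geerts [7] asked when added expressivity improves generalization, and proposed the margin as the deciding quantity. They constructed graph families on which subgraph information enlarges the margin, and others on which it shrinks it. They also observed large empirical gains when predicting subgraph counts of Erdős–Rényi graphs.

These gains cannot come from separating more graphs. The 1-WL identifies almost all random graphs [1], and it separates nearly all graphs in common benchmarks [32]. *On such data the information is already present, and the question is what it costs to use it.*

**Present work** We answer this question for $G(n,p)$ with constant $p$. The targets are signed subgraph counts, which form an orthogonal basis of the graph invariants under this distribution.

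First, we grade the 1-WL by the size of the forests it counts and find a sharp threshold (Theorem 1). The smallest $n^{2-\varepsilon}$ forests reveal nothing about any fixed cyclic pattern. The smallest $n^{2+\varepsilon}$ determine the whole graph and make signed cycle counts linear. Polynomially many make the count of every fixed pattern linear, whatever its treewidth.

Secondly, we show that every MPNN that aggregates $o(n)$ bits per vertex performs at chance on cyclic patterns (Theorem 2). This yields an exponential sample lower bound for the 1-WL kernels (Corollary 3).

Thirdly, we derive matching margin bounds (Theorem 4) and a learning curve that jumps from chance to perfect accuracy (Corollary 5).

### 1.1 Related work

**Expressivity and generalization** Existing analyses use the VC dimension [20], margins [7], or graph pseudometrics [18]; see [29] for a survey. Maskey et al. [18] highlight the puzzle that added expressivity helps even when the 1-WL separates the data. These works bound the capacity of a model class or its generalization gap. We instead determine the accuracy and margin attainable on a given distribution.

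**Homomorphism counts** The 1-WL is equivalent to counting homomorphisms from trees [5, 6], and such counts are used as embeddings [22]. For treewidth at least three, distinguishing patterns can be exponentially large in the worst case [14]. The closest earlier result on random graphs that we know is due to Lu [16, Appendix C]: caterpillars of bounded diameter and sublinear order determine almost every graph. Such families necessarily have order $n^{\Omega(1)}$; see Section 3.1. We obtain logarithmic order, with the optimal constant. Our passage from equal Gram matrices to an orthogonal map follows Grohe, Rattan, and Seppelt [8].

**Tree polynomials** Signed counts of fixed patterns were analyzed by Janson [11]. Tree polynomials of bounded degree, and their Gaussian limits, underlie the analysis of approximate message passing [3, 12, 19]. Mao et al. [17] glue many small trees at a root to obtain vertex signatures for graph matching, where Otter's constant also appears. We borrow this idea and use the signatures as probes in Hutchinson's trace estimator [10]. Kanatsoulis and Ribeiro [13] count cycles with external random probes.

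**Communication bounds** Loukas [15] proved worst-case depth–width bounds for MPNNs. Sun et al. [28] proved a worst-case bound for triangle detection by matrix–vector queries. Theorem 2 concerns typical graphs, covers every cyclic pattern, and excludes any constant advantage. Its two-party ingredient, Lemma 6, is a weighted variant of the Fisher information bound of Hadar et al. [9]; see also Vidick [30]. We prove it directly.

## 2 Background

Let $[n]:=\{1,\dots,n\}$. Graphs are finite and simple, $|F|$ is the order of $F$, and $C_\ell$ is the cycle of length $\ell$. Limits refer to $n\to\infty$, and "w.h.p." means with probability $1-o(1)$. Constants $C$ may depend on all fixed parameters.

**Random graphs and signed counts** Fix $p\in(0,1)$. Let $G\sim G(n,p)$ have vertex set $[n]$ and adjacency matrix $A$. Put $Y_{uv}:=(A_{uv}-p)/\sqrt{p(1-p)}$ for $u\ne v$, and $Y_{uu}:=0$. For $\varphi\colon V(F)\to[n]$, write $Y^\varphi:=\prod_{aa'\in E(F)}Y_{\varphi(a)\varphi(a')}$. The *signed count* of a graph $F$ without isolated vertices is
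$$\chi_F(G):=n^{-|F|/2}\sum_{\varphi\text{ injective}}Y^\varphi .$$
Signed counts of non-isomorphic graphs are orthogonal, and $\mathbb E\chi_F^2\to\mathrm{aut}(F)$, the number of automorphisms of $F$. We call $F$ *cyclic* if it contains a cycle and has no isolated vertices. Its *concept* is $c_F(G):=\mathbf 1[\chi_F(G)>0]$.

For example, the number of triangles is a function of the degree sequence plus a multiple of $\chi_{C_3}$. The concept $c_{C_3}$ asks whether $G$ has more triangles than its degrees suggest.

**Margins** As in [7], labeled vectors are *$(r,\lambda)$-separable* if they lie in a ball of radius $r$ and the convex hulls of the two classes are at distance at least $2\lambda$. The corresponding VC dimension is $O(r^2/\lambda^2)$. An embedding $\psi$ *$(r,\lambda)$-separates $c_F$ with probability $\rho$* if the pairs $(\psi(G),c_F(G))$ are $(r,\lambda)$-separable on a set of graphs of probability at least $\rho$.

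### 2.1 The 1-WL and forest counts

The 1-WL starts from a constant coloring and repeatedly recolors each vertex by its own color and the multiset of its neighbors' colors. The 1-WL kernel [27] and the optimal assignment kernel 1-WLOA (see [7]) compare the resulting color histograms.

Let $\hom(F,G)$ be the number of homomorphisms from $F$ to $G$, and define
$$\Phi_D(G):=\big(\hom(T,G)\big)_{T\text{ a forest},\ |T|\le D}.$$
Forest counts are products of tree counts, so both carry the same information. The 1-WL distinguishes two graphs exactly when some $\Phi_D$ does [5, 6].

By Otter's theorem [23], there are $\Theta(\alpha^s s^{-3/2})$ unlabeled rooted trees of order $s$, where $\alpha=2.9557\ldots$. Hence $\Phi_D$ has $\alpha^{D+O(\log D)}$ coordinates.

For a rooted tree $T$, let $f_T(u)$ count the homomorphisms that send the root to $u$. If $T_1,\dots,T_k$ are the subtrees at the root's children, then
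$$f_T=(Af_{T_1})\circ\dots\circ(Af_{T_k}),\tag{1}$$
where $\circ$ is the entrywise product.

### 2.2 Message-passing networks and their capacity

An *aggregation scheme* computes, in steps $t=1,\dots,L$ and for all $v\in[n]$,
$$\mathsf{agg}_t(v):=\sum_u A_{vu}\,\mathsf{msg}_t(v,u).$$
The messages are integers of absolute value at most $M_t$. They may depend arbitrarily on $t,v,u$, on all earlier sums at all vertices, and on a random seed independent of $G$. The *transcript* $\Pi$ consists of the seed and all sums. The output is any function of $\Pi$. The *capacity* is $\kappa:=\sum_t\log_2(2nM_t+1)$.

An MPNN with sum or mean aggregation, $L$ layers, width $d$, and $\beta$-bit fixed-point messages has capacity $O(Ld(\beta+\log n))$. This holds for all update and readout functions. It also holds with identifiers, random features, and virtual nodes.

## 3 When more expressivity is necessary, and when it is redundant

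### 3.1 A sharp threshold for the 1-WL

Our main result locates the forest size at which the 1-WL begins to see cycles.

**Theorem 1.** Fix $\varepsilon\in(0,1)$.

1. Let $D\le(2-\varepsilon)\log_\alpha n$. For every fixed cyclic $F$,
$$\mathbb E\big[\mathbb E[\chi_F\mid\Phi_D]^2\big]\le n^{-\varepsilon/2+o(1)}.$$
If $F$ is also connected, every classifier based on $\Phi_D$ predicts $c_F$ with accuracy $\frac12+o(1)$.
2. Let $D\ge(2+\varepsilon)\log_\alpha n$. W.h.p., every graph $H$ with $\Phi_D(H)=\Phi_D(G)$ is isomorphic to $G$.
3. Let $D\ge(2+\varepsilon)\log_\alpha n$. For every fixed $\ell\ge3$, there are affine functions $g_n$ with $\mathbb E\big(g_n(\Phi_D(G))-\chi_{C_\ell}(G)\big)^2\to0$.
4. For every graph $F$, there is $K_F$ such that, for $D\ge K_F\ln n$, there are linear functions $g_n$ with $|g_n(\Phi_D(G))-\hom(F,G)|=o(1)$ w.h.p.

Thus, gaining any constant advantage on triangles requires, to first order, forests as large as those that identify the graph. At the threshold there are $n^{2+o(1)}$ features.

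No other family of small patterns identifies $G$ with substantially fewer features. Indeed, $M$ counts of patterns of order at most $D$ take at most $(n^D+1)^M$ joint values, and each isomorphism class has probability $e^{-\Omega(n^2)}$. Identification therefore requires $MD\log n=\Omega(n^2)$. For caterpillars of bounded diameter we have $M=D^{O(1)}$, which forces $D=n^{\Omega(1)}$.

### 3.2 Lower bounds for MPNNs and kernels

The first item of Theorem 1 follows from a bound for all aggregation schemes.

**Theorem 2.** Fix a cyclic graph $F$ and an integer $q\ge2$. Every scheme of capacity $\kappa$ satisfies
$$\mathbb E\big[\mathbb E[\chi_F\mid\Pi]^2\big]\le C(\kappa/n)^{1-1/q}.$$
If $F$ is connected and $\kappa=o(n)$, the scheme predicts $c_F$ with accuracy $\frac12+o(1)$.

The condition on $\kappa$ is optimal, since the single step $\mathsf{msg}(v,u)=2^u$ has capacity $O(n)$ and reveals $G$. For triangles, the theorem says that no MPNN of capacity $o(n)$ improves, by any constant factor, on the mean squared error of a formula in the degrees.

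**Corollary 3.** Let $F$ be connected and cyclic. Let $k$ be the 1-WL or 1-WLOA kernel with a fixed number of rounds, normalized or not. Consider any classifier that accesses the test graph $G$ only through $k(G,G)$ and $k(G,G_1),\dots,k(G,G_s)$, for training graphs of order $n$ independent of $G$. If $s=2^{o(n)}$, its accuracy on $c_F$ is $\frac12+o(1)$.

## 4 Margins and learning curves

A model supplied with subgraph counts can use $\chi_F$ as a feature. For connected $F$, it then separates $c_F$ with any fixed probability below one at $r^2/\lambda^2=O(1)$. The next result gives the corresponding value for message passing.

**Theorem 4.** Fix $\delta\in(0,\frac12)$ and a connected cyclic graph $F$.

1. Let $\psi$ be an embedding of any dimension, each coordinate of which is computed by a deterministic scheme of capacity at most $\kappa$, where $\kappa\ge1$. If $\psi$ $(r,\lambda)$-separates $c_F$ with probability $\frac12+\delta$, then $r^2/\lambda^2=\Omega(n/\kappa)$.
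2. If $F$ is a cycle, there is such an embedding with $\kappa=n^{o(1)}$ that uses no identifiers and separates $c_F$ with probability $1-\delta$ at $r^2/\lambda^2=n^{1+o(1)}$.

The first item covers arbitrarily large ensembles of narrow MPNNs. It also covers every coordinatewise transformation of the counts of forests of order $n^{o(1)}$. So added expressivity still improves the margin by a factor of about $\sqrt n$ where it no longer adds information.

Finally, consider the learner that uses the smallest forests first. Given $s$ samples, it takes the largest $D$ for which $\Phi_D$ has at most $s/\ln s$ coordinates. It then minimizes the training error over affine halfspaces in $\Phi_D$.

**Corollary 5.** Let $F$ be connected and cyclic, and let $s=\lceil n^\beta\rceil$ for a fixed $\beta>0$. The expected accuracy of this learner on $c_F$ tends to $\frac12$ if $\beta<2$. It tends to $1$ if $\beta$ exceeds a constant $\beta_F$. For cycles, $\beta_F=2$.

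In contrast, $c_F$ is a halfspace in the constantly many homomorphism counts of graphs of order at most $|F|$. With these features, the required sample size does not depend on $n$.

## 5 Limitations and future work

Our results are asymptotic and assume constant $p$. They do not describe the dynamics of gradient descent. The sample exponent in Corollary 5 belongs to the size-ordered features, and features tailored to the task can do better, as Theorem 4 shows. For linear readouts, we obtain the sharp constant only for cycles. It remains open whether an analogue of Theorem 1(1) holds for patterns of treewidth $k\ge2$ and targets of larger treewidth.

## 6 Conclusion

On dense random graphs, the 1-WL determines the input, but its information about cycles is expensive to use. That information first appears at forests of order $2\log_\alpha n$, where the whole graph becomes determined as well. Extracting it by message passing takes $\Omega(n)$ bits per vertex. More expressive architectures help on these graphs by avoiding this cost.

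## References

1. L. Babai, P. Erdős, S. Selkow. Random graph isomorphism. *SIAM J. Comput.*, 1980.
2. P. Barceló, F. Geerts, J. Reutter, M. Ryschkov. Graph neural networks with local graph parameters. *NeurIPS*, 2021.
3. M. Bayati, M. Lelarge, A. Montanari. Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*, 2015.
4. G. Bouritsas, F. Frasca, S. Zafeiriou, M. Bronstein. Improving graph neural network expressivity via subgraph isomorphism counting. *IEEE TPAMI*, 2023.
5. H. Dell, M. Grohe, G. Rattan. Lovász meets Weisfeiler and Leman. *ICALP*, 2018.
6. Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory*, 2010.
7. B. Franks, C. Morris, A. Velingker, F. Geerts. Weisfeiler–Leman at the margin: When more expressivity matters. arXiv:2402.07568.
8. M. Grohe, G. Rattan, T. Seppelt. Homomorphism tensors and linear equations. *ICALP*, 2022.
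9. U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. arXiv:1901.09100.
10. M. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Comm. Statist. Simulation Comput.*, 1989.
11. S. Janson. Orthogonal decompositions and functional limit theorems for random graph statistics. *Mem. AMS*, 1994.
12. C. Jones, L. Pesenti. Fourier analysis of iterative algorithms. *ICALP*, 2025.
13. C. Kanatsoulis, A. Ribeiro. Counting graph substructures with graph neural networks. *ICLR*, 2024.
14. M. Lichter, H. Vinall-Smeeth. An almost-tight size lower bound for bounded treewidth homomorphism-distinguishability. arXiv:2611.03579.
15. A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.
16. Z. Lu. Integral saturation of adjacency-degree lattices. arXiv:2611.01838.
17. C. Mao, Y. Wu, J. Xu, S. Yu. Random graph matching at Otter's threshold via counting chandeliers. *STOC*, 2023.
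18. S. Maskey, R. Paolino, F. Jogl, G. Kutyniok, J. Lutzeyer. Graph representational learning: When does more expressivity hurt generalization? arXiv:2505.11298.
19. A. Montanari, A. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996.
20. C. Morris, F. Geerts, J. Tönshoff, M. Grohe. WL meet VC. *ICML*, 2023.
21. C. Morris et al. Weisfeiler and Leman go neural. *AAAI*, 2019.
22. H. Nguyen, T. Maehara. Graph homomorphism convolution. *ICML*, 2020.
23. R. Otter. The number of trees. *Ann. of Math.*, 1948.
24. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.
25. G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1981.
26. S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge, 2014.
27. N. Shervashidze et al. Weisfeiler–Lehman graph kernels. *JMLR*, 2011.
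28. X. Sun, D. Woodruff, G. Yang, J. Zhang. Querying a matrix through matrix-vector products. arXiv:1906.05736.
29. A. Vasileiou, S. Jegelka, R. Levie, C. Morris. Survey on generalization theory for graph neural networks. arXiv:2503.15650.
30. T. Vidick. A concentration inequality for the overlap of a vector on a large set. *Chicago J. Theoret. Comput. Sci.*, 2012.
31. K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.
32. M. Zopf. 1-WL expressiveness is (almost) all you need. arXiv:2202.10156.

## A Proofs below the threshold

### A.1 Bilinear forms on product sets

**Lemma 6.** Let $X,X'$ be independent standard Gaussian vectors. Partition their joint range into at most $e^\Lambda$ measurable product sets, and let $R$ be the cell containing $(X,X')$. If $W$ has singular values $\sigma_i$, then for $q\ge2$,
$$\mathbb E\big[\mathbb E[X^\top WX'\mid R]^2\big]\le(2\Lambda)^{1-1/q}\Big(\sum_i\sigma_i^{2q}\Big)^{1/q}.$$

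*Proof.* Rotating $X$ and $X'$ separately, we may assume that the form is $B=\sum_i\sigma_iX_iX_i'$. Condition on a cell of positive probability. The two vectors remain independent. Under the conditional law, define
$$\xi_i:=X_i-\mathbb E[X_i\mid X_{<i}],\qquad \xi_i':=X_i'-\mathbb E[X'_i\mid X'_{>i}],$$
and let $v_i,v_i'>0$ be their variances.

The products $\xi_i\xi_i'$ are centered and pairwise orthogonal. Moreover, $\mathbb E[X_k\xi_i]=0$ for $k<i$, and $\mathbb E[X_k'\xi_i']=0$ for $k>i$. Hence $\mathbb E[B\xi_i\xi_i']=\sigma_iv_iv_i'$, and Bessel's inequality gives $\mathrm{Var}(B\mid R)\ge\sum_i\sigma_i^2v_iv_i'$. Now average over cells. Since $\mathrm{Var}B=\sum_i\sigma_i^2$,
$$\mathbb E\big[\mathbb E[B\mid R]^2\big]\le\sum_i\sigma_i^2\big(1-\mathbb E[v_iv_i']\big).$$

Consider the mutual informations $h_i:=\mathsf I(X_i;R\mid X_{<i})$ and $h_i':=\mathsf I(X_i';R\mid X'_{>i})$, in nats. Gaussians maximize entropy at a given variance, so $h_i\ge-\frac12\mathbb E\ln v_i$, and likewise for $h'_i$. Using $1-vv'\le-\ln v-\ln v'$, we get
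$$1-\mathbb E[v_iv_i']\le t_i:=\min\{1,2h_i+2h_i'\}.$$
The chain rule and the independence of $X$ and $X'$ give $\sum_it_i\le2\,\mathsf I(X,X';R)\le2\Lambda$. Since $0\le t_i\le1$, Hölder's inequality finishes the proof. ∎

### A.2 Proof of Theorem 2

**Reduction to a bilinear form** Fix a cycle of $F$, a vertex $a$ on it, and the two neighbors $a',a''$ of $a$ on that cycle. For a coloring $\omega\colon[n]\to V(F)$, let $\chi^\omega$ be the part of $\chi_F$ coming from maps with $\omega\circ\varphi=\mathrm{id}$. For uniform $\omega$, we have $\chi_F=|F|^{|F|}\,\mathbb E_\omega\chi^\omega$. By the triangle inequality, it suffices to prove the bound for each $\chi^\omega$.

Let $E_1$ and $E_2$ be the vertex pairs colored $\{a,a'\}$ and $\{a,a''\}$, respectively. Let $Z$ consist of the seed and the adjacency of all other pairs. Then
$$n^{|F|/2}\chi^\omega=\sum_v\sum_{u,w}Y_{vu}W^v_{uw}Y_{vw},$$
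where $v,u,w$ have colors $a,a',a''$. Here $W^v_{uw}$ is a sum over the color-respecting maps with $(a,a',a'')\mapsto(v,u,w)$. Each summand is the product of $Y$ over the images of the edges other than $aa'$ and $aa''$. Thus $W:=\bigoplus_vW^v$ depends only on $Z$.

Refine $\Pi$ to $\Pi'$ by recording the contributions of $E_1$ and of $E_2$ to every sum. Refining can only increase the quantity we want to bound. Given $Z$, the transcript $\Pi'$ has at most $2^{2n\kappa}$ values. Each value fixes all messages. By induction on the steps, it occurs exactly when $E_1$ and $E_2$ separately reproduce their recorded contributions under these messages. So the fibers of $\Pi'$ are product sets.

Generate the edges in $E_1$ and $E_2$ by thresholding the entries of independent standard Gaussian vectors $X$ and $X'$. The fibers remain product sets. Also, $\mathbb E[X_e\mid A_e]=\gamma_pY_e$ for a constant $\gamma_p\neq0$. Therefore
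$$\mathbb E[X^\top WX'\mid\Pi',Z]=\gamma_p^2\,n^{|F|/2}\,\mathbb E[\chi^\omega\mid\Pi',Z].$$
Lemma 6 and Jensen's inequality yield
$$\mathbb E\big[\mathbb E[\chi^\omega\mid\Pi]^2\big]\le Cn^{-|F|}(n\kappa)^{1-1/q}\big(\mathbb E\operatorname{tr}(WW^\top)^q\big)^{1/q}.\tag{2}$$

**The trace** The trace expands over $2q$-tuples of color-respecting maps. All maps agree on $a$, and cyclically consecutive maps agree alternately on $a'$ and $a''$. Each expectation is $O(1)$, and it vanishes unless every used pair is used at least twice.

In that case, each vertex of $F$ other than $a$ has at most $q$ images, because it meets an edge other than $aa'$ and $aa''$. Let the chosen cycle minus $a$ be a path with $k$ edges. The $2q$ images of this path form a connected graph with at most $qk$ edges, hence at most $qk+1$ vertices. So the tuple uses at most
$$1+(qk+1)+q(|F|-k-2)=q(|F|-2)+2$$
vertices. Thus $\mathbb E\operatorname{tr}(WW^\top)^q\le Cn^{q(|F|-2)+2}$, and (2) gives the first claim.

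**Classification** Let $F$ be connected, fix $k\ge1$, and let $H$ be a fixed, possibly empty, graph without isolated vertices. Expand $\mathbb E[\chi_F^k\chi_H]$. In a nonzero term, every used pair is used at least twice, and so is every used vertex. Hence the expectation is $O(1)$.

Up to $o(1)$, only terms using every vertex exactly twice contribute. In such a term, each component has the same image as exactly one component of another factor. For empty $H$, this shows that the moments of $\chi_F$ converge to those of $\mathcal N(0,\mathrm{aut}(F))$. For a nonempty forest $H$, it shows that $\mathbb E[\chi_F^k\chi_H]\to0$.

The function $\chi_F^k$ is an invariant polynomial of bounded degree, so it is a combination of boundedly many $\chi_H$. By the above, the coefficients are $O(1)$, and they are $o(1)$ for nonempty forests. Let $g(\Pi)\in\{0,1\}$ be the prediction. Applying the first claim to the cyclic $H$ gives
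$$\mathbb E[g\chi_F^k]=\mathbb E[g]\,\mathbb E[\chi_F^k]+o(1).$$
Along any subsequence on which $\mathbb E g$ has a positive limit, the method of moments shows that $\chi_F$, conditioned on $g=1$, is asymptotically centered normal. Hence $\Pr[g=1,\chi_F>0]=\frac12\Pr[g=1]+o(1)$. The same argument applies to $1-g$. ∎

### A.3 Proofs of Theorem 1(1) and Corollary 3

*Proof of Theorem 1(1).* Process the rooted trees $T$ of order at most $D/2$ by increasing order, using one step to compute each $Af_T$. By (1), the messages $f_T(u)\le n^D$ are determined by earlier sums. The capacity is $O(\alpha^{D/2}D\log n)\le n^{1-\varepsilon/2+o(1)}$.

Every tree of order at most $D$ has a vertex whose removal leaves components of order at most $D/2$. Rooting the tree there and applying (1) shows that the transcript determines $\Phi_D(G)$. Now apply Theorem 2 with arbitrarily large $q$. ∎

*Proof of Corollary 3.* Fix the training set and let $M:=n^3(s+1)^2$. In step $t$, each vertex sends the image of its list of earlier sums under a fresh uniformly random function into $[M]$. Apply the same functions to the training graphs.

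Two different multisets of lists give the same sum with probability at most $1/M$. Take a union bound over rounds and vertex pairs. With probability $1-O(1/n)$, two vertices of these $s+1$ graphs have equal lists exactly when they have equal 1-WL colors, in every round. The kernel values can then be computed from the transcript. The capacity is $O(\log(ns))=o(n)$, so Theorem 2 applies. ∎

## B Proofs above the threshold

We build almost Gaussian vertex features from small trees. Their products yield an approximate identity matrix, which lets a forest close a cycle.

### B.1 Folding

Let $J$ be the all-ones matrix. The space $\operatorname{span}\{A,I,J\}$ contains $Y$ and is closed under entrywise products.

**Lemma 7.** Let $T$ be a forest in which each edge carries $A$ or $Y$. Prescribe a set of vertex pairs at distance two. Sum the product of the edge entries over all maps $V(T)\to[n]$ that give distinct images to each prescribed pair. The result is a linear function of $\Phi_{|T|}(G)$ whose coefficients do not depend on $G$.

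If the image $u$ of one vertex is fixed, the resulting vector is a combination of vectors $f_{T'}$ with $|T'|\le|T|$. Its coefficients are determined by $\Phi_{|T|}(G)$.

*Proof.* Inclusion–exclusion replaces the constraints by identifications. Identifying two vertices at distance two gives a forest once parallel edges are merged. The remaining prescribed pairs are then at distance zero or two, so we can repeat this. Each merged edge carries a fixed combination of $A$, $I$, and $J$. On expanding, $J$ deletes the edge and $I$ contracts it. Both operations preserve forests. In the rooted case, components without the root contribute scalar factors. ∎

### B.2 Comparison with Gaussian variables

Fix $\ell\ge3$, and put
$$b:=\lceil\sqrt{\ln n}\,\rceil,\qquad\eta:=n^{-1/7}.$$
We assume that $n$ is large, so that $b>\ell$. We use two kinds of *pieces*.

- A *tree piece* is a rooted tree with $b$ edges whose root has degree one. Its root is pinned to a vertex $u\in[n]$.
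- A *path piece* is a path with $\ell$ edges. Its ends are pinned to $u,v\in[n]$, which may coincide.

All other vertices are *free*. A map from a piece to $[n]$ is *admissible* if it respects the pins and gives distinct images to vertices at distance one or two. Summing over the admissible maps of the respective piece, define
$$x_T(u):=\frac1{\sqrt{n^{b}\,\mathrm{aut}(T)}}\sum_\varphi Y^\varphi,\qquad y(u,v):=n^{-(\ell-1)/2}\sum_\varphi Y^\varphi .$$
Here $T$ ranges over isomorphism types, and automorphisms fix the root.

**Lemma 8.** Take a list of $d\le\ln n$ tree variables and at most two path variables, with repetitions allowed. Let $\iota=1$ if the list consists of exactly two copies of one tree variable, and $\iota=0$ otherwise. The joint cumulant of the list differs from $\iota$ by at most $C\zeta^d$, where $\zeta=n^{-1/6+o(1)}$ does not depend on the list.

*Proof.* Expand the cumulant over tuples of admissible maps, viewed as one map $\varphi$ on the disjoint union of the pieces. A term vanishes unless

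(i) every used pair is the image of at least two edges, and

(ii) the pieces are connected under the relation of sharing an image pair.

Let $U$ be the set of pins. Every used vertex outside $U$ has at least two preimages. Otherwise, by (i), two neighbors of its only preimage would have the same image.

Call a free vertex *special* if its image lies in $U$ or has at least three preimages. Suppose there are $k$ free vertices, of which $k'$ are special. Then at most $(k-k')/2+k'/3=k/2-k'/6$ vertices outside $U$ are used.

*Terms in which every tree piece has a special vertex.* Here $k'\ge d$, so there are at most $(k+|U|)^kn^{k/2-d/6}$ such terms. By the moment–cumulant formula, each is at most $(d+2)^{2(d+2)}C^{db+2\ell}n^{-k/2}$ in absolute value. We have $k\le db+2\ell$ and $|U|\le d+4$. The total is therefore $O(1)$ if $d=0$. Otherwise it is at most
$$\big(e^{O(b\ln\ln n)}n^{-1/6}\big)^d=\big(n^{-1/6+o(1)}\big)^d.$$

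*Terms in which some tree piece $T$ has no special vertex.* Each free vertex $a$ of $T$ has a unique partner $a^*\ne a$ with the same image. This partner is free and not special.

Let $aa'$ be an edge between free vertices of $T$. By (i), another edge has the same image. By admissibility, it contains neither $a$ nor $a'$, so it is $a^*a'^*$. The $b$ free vertices of $T$ form a connected set, so their partners lie in a single piece $T'$. Since $b>\ell$, this is a tree piece, and $a\mapsto a^*$ is an isomorphism between the free parts.

Now let $a$ be the child of the root of $T$. By (i) and admissibility, the root edge has the same image as some edge $a^*z$, where $\varphi(z)\in U$. No free vertex of $T'$ is special, so $z$ is the root of $T'$. Roots have degree one and $a^*\neq a$, so $T'$ and $T$ are different pieces. They have the same type and the same pin.

No third piece shares a pair with these two. By (ii), they form the whole list, so $\iota=1$. In that case there are $(n-1)\cdots(n-b)\,\mathrm{aut}(T)$ such terms, each with covariance one. After normalization they sum to $1-O(b^2/n)$. ∎

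Let $\mathrm{He}_k$ be the monic Hermite polynomials for $\mathcal N(0,1)$. Let $\mathcal C$ be the cone of nonnegative combinations of products of Hermite polynomials in distinct tree variables. It contains $x$ and $x^2-1$ for each tree variable $x$. It is closed under multiplication, because
$$\mathrm{He}_k\mathrm{He}_{k'}=\sum_i i!\binom ki\binom{k'}i\mathrm{He}_{k+k'-2i}.$$
Write $\mathbb E_\eta$ for the expectation obtained by replacing the tree variables with independent $\mathcal N(\eta,1)$ variables.

**Lemma 9.** If $Q\in\mathcal C$ has degree at most $\ln n$ and $\Xi$ is a product of at most two path variables, then $|\mathbb E[\Xi Q]|\le C\,\mathbb E_\eta Q$.

*Proof.* It suffices to treat a Hermite product $Q$ of degree $d$. For it, $\mathbb E_\eta Q=\eta^d$. The identity $\sum_k\mathrm{He}_k(x)t^k/k!=e^{tx-t^2/2}$ shows that passing from monomials to Hermite products subtracts $t^2/2$ from the cumulant generating function, for each tree variable. Thus $\mathbb E[\Xi Q]$ is the usual sum, over partitions of at most $d+2$ factors, of products of cumulants, with $\iota$ subtracted from every cumulant. By Lemma 8, its absolute value is at most $(C(d+2))^{d+2}\zeta^d\le C'\eta^d$. ∎

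### B.3 An approximate identity matrix

Fix $\theta>1$ and put $j:=\lceil\theta\log_\alpha n/b\rceil$. Types of tree pieces correspond to rooted trees of order $b$. Choose $j$ disjoint groups $\mathcal T_1,\dots,\mathcal T_j$ of types, of the largest possible common size $m$. Otter's theorem gives $\ln m=b\ln\alpha-O(\ln b)$. Consequently,
$$m=n^{o(1)},\qquad m^j=n^{\theta+o(1)},\qquad j=m^{o(1)},\qquad (Cj)^{Cj}=n^{o(1)}.$$
Define
$$P^g:=\frac1m\sum_{T\in\mathcal T_g}x_Tx_T^\top,\qquad P^S_{uv}:=\prod_{g\in S}P^g_{uv}\quad(S\subseteq[j]),\qquad P:=P^{[j]}.$$
For a choice $\tau=(T_g)_{g\in S}$ of one type from each group in $S$, put $x_\tau(u):=\prod_{g\in S}x_{T_g}(u)$. Then $P^S$ is the average of the matrices $x_\tau x_\tau^\top$. Under $\mathbb E_\eta$, different groups are independent. All polynomials below have degree $O(j)=o(\ln n)$, as Lemma 9 requires.

For all $u,v$, the polynomial $P^g_{uv}-I_{uv}$ lies in $\mathcal C$. Under $\mathbb E_\eta$, it is an average of $m$ independent terms with mean $\eta^2$ and variance at most $2+o(1)$. Hence
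$$\mathbb E_\eta(P^g_{uv}-I_{uv})^2\le3/m.\tag{3}$$

**Lemma 10.** W.h.p., $|P^g_{uv}-I_{uv}|\le m^{-1/3}$ for all $g,u,v$, and $P$ is invertible.

*Proof.* Gaussian hypercontractivity states that $\|Q\|_k\le(k-1)\|Q\|_2$ for $k\ge2$ and polynomials of degree at most two [24]. Take $k=18j$. By Lemma 9, (3), and Markov's inequality, a given entry violates the bound with probability at most
$$C(\sqrt3\,k\,m^{-1/6})^k=n^{-3\theta+o(1)}.$$
A union bound proves the first claim. In particular, w.h.p. $P_{uu}=1+o(1)$ uniformly in $u$.

Let $N$ be $P$ with its diagonal set to zero, and fix an integer $q>2/(\theta-1)$. By Lemma 9,
$$\mathbb E\operatorname{tr}N^{2q}\le C\sum_{v_1,\dots,v_{2q}}\Big(\mathbb E_\eta\prod_iP^1_{v_iv_{i+1}}\Big)^j,$$
where indices are cyclic and $v_i\ne v_{i+1}$.

Consider a walk with $\rho$ distinct vertices. Its inner expectation differs by $O(\eta)$ from the value for centered Gaussians. In Wick's formula for that value, each pairing splits the $2q$ edges into closed trails. A pairing with $t$ trails contributes $m^{t-2q}$. There are no loops, so $t\le q$. Edge-disjoint closed trails are independent in the cycle space of the walk's multigraph, so $t\le2q-\rho+1$. As $\eta\le m^{-2q}$, the inner expectation is at most $Cm^{-\max(q,\rho-1)}$. Thus
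$$\mathbb E\operatorname{tr}N^{2q}\le n^{o(1)}\sum_{\rho\le2q}n^{\rho-\theta\max(q,\rho-1)}\le n^{1-(\theta-1)q+o(1)}\to0.$$
W.h.p. the operator norm of $N$ is therefore at most $1/2$, and $P$ is invertible. ∎

### B.4 Proof of Theorem 1(2)

Take $\theta=1+\varepsilon/3$, so that $2jb+b+\ell\le D$ for large $n$. Suppose $P$ is invertible. By Lemma 7, each $x_T$ is a combination of vectors $f_{T'}$ with $|T'|\le b+1$. This has two consequences.

- These vectors separate the vertices of $G$, since otherwise two rows of $P$ would agree.
- The vectors $f_T$ with $|T|\le jb+1$ span $\mathbb R^n$, since entrywise products correspond to gluing roots.

Choose $n$ vectors of the second kind that form an invertible matrix $X$.

Let $\Phi_D(H)=\Phi_D(G)$. Then $|H|=n$. Define $A'$, $f'_T$, and $X'$ in $H$ from the same trees. For $|T|\le b+1$, the entries of
$$X^\top X,\qquad X^\top AX,\qquad X^\top\operatorname{diag}(f_T)X$$
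count homomorphisms from trees of order at most $D$. They therefore equal their counterparts in $H$. It follows that $O:=X'X^{-1}$ is orthogonal, and that
$$OA=A'O,\qquad O\operatorname{diag}(f_T)=\operatorname{diag}(f_T')\,O.$$
If $O_{uv}\ne0$, then $f_T(v)=f'_T(u)$ for all these $T$. By separation, each row of $O$ has exactly one nonzero entry, so $O$ is a signed permutation matrix. Both $X$ and $X'=OX$ are nonnegative, and $X$ has no zero row. Hence all signs are positive, and $O$ is an isomorphism. ∎

### B.5 Proof of Theorem 1(3)

Keep $\theta=1+\varepsilon/3$. We correct $P$ so that the first-order errors on its diagonal cancel. Define
$$\Delta:=\sum_{g=1}^jP^{[j]\setminus\{g\}}-(j-1)P,$$
and
$$Z_\ell:=\frac1{\sqrt n}\sum_{u,v}y(u,v)\Delta_{uv},\qquad t_\ell:=\frac1{\sqrt n}\sum_uy(u,u).$$
Then
$$Z_\ell=\sum_\tau\beta_\tau h_\tau,\qquad h_\tau:=\frac1{\sqrt n}\sum_{u,v}y(u,v)x_\tau(u)x_\tau(v),\qquad\sum_\tau|\beta_\tau|\le2j,\tag{4}$$
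with deterministic coefficients $\beta_\tau$. Each $h_\tau$ is a sum over maps of one tree of order at most $2jb+\ell+1\le D$. By Lemma 7, $Z_\ell$ is linear in $\Phi_D(G)$.

**Lemma 11.** $\mathbb E(Z_\ell-t_\ell)^2\to0$.

*Proof.* We first treat the off-diagonal terms. If $\{u,v\}\ne\{u',v'\}$ are pairs of distinct vertices, then $\mathbb E_\eta[P^g_{uv}P^g_{u'v'}]\le2\eta^2$. For $|S|\ge j-1$, Lemma 9 and (3) therefore give
$$\mathbb E\Big(\frac1{\sqrt n}\sum_{u\ne v}y(u,v)P^S_{uv}\Big)^2\le Cn(3/m)^{j-1}+Cn^3(2\eta^2)^{j-1}\le n^{1-\theta+o(1)}.$$
The absolute values of the coefficients in $\Delta$ sum to less than $2j$. So the off-diagonal part tends to zero in $L^2$.

For the diagonal, put $z_g(u):=P^g_{uu}-1$ and $z_S:=\prod_{g\in S}z_g$. The coefficient of $z_S(u)$ in $\Delta_{uu}$ is $(j-|S|)-(j-1)$. Hence
$$\Delta_{uu}-1=-\sum_{|S|\ge2}(|S|-1)\,z_S(u).$$
For $u\ne u'$, we have $\mathbb E_\eta[z_g(u)z_g(u')]=\eta^4$. So, for $|S|\ge2$, Lemma 9 and (3) give
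$$\mathbb E\Big(\frac1{\sqrt n}\sum_uy(u,u)z_S(u)\Big)^2\le C(3/m)^{|S|}+Cn\eta^{8}.$$
The $L^2$ norm of the diagonal error is thus at most
$$C\sum_{k\ge2}k\binom jk(3/m)^{k/2}+Cj2^jn^{-1/14}=o(1).\qquad∎$$

**Lemma 12.** Up to an additive constant depending on $n$ and an $L^2$ error of $o(1)$, we have $t_\ell=\chi_{C_\ell}+\sum_{3\le k<\ell}a_k\chi_{C_k}$ with deterministic $a_k=O(1)$.

*Proof.* The quantity $n^{\ell/2}t_\ell$ is a sum over closed walks $u_0,\dots,u_\ell=u_0$ that do not backtrack at positions $1,\dots,\ell-1$. Group the walks by their equality pattern, and write each power of an off-diagonal entry of $Y$ as an affine function of that entry.

This gives boundedly many terms $O(n^{\gamma/2})\chi_H$. Here $H$ is a subgraph of the pattern that has no isolated vertices and contains every edge traversed exactly once. With $\nu(w)$ the number of positions in $\{0,\dots,\ell-1\}$ at $w$, the exponent is
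$$\gamma=\sum_{w\in V(H)}(1-\nu(w))+\sum_{w\notin V(H)}(2-\nu(w)).$$

If $w\ne u_0$ and $\nu(w)=1$, then both edges at $w$ are traversed once. So $w$ and its two neighbors lie in $H$. In particular, only $u_0$ can contribute positively to $\gamma$, and it contributes at most one. Terms with empty $H$ are constant, and terms with $\gamma<0$ are negligible. Two cases remain.

If all vertices of $H$ are visited once, membership in $H$ propagates along the whole walk. The walk is then a cycle, and this term is exactly $\chi_{C_\ell}$.

Otherwise, $\gamma=0$, the vertex $u_0$ is not in $H$, one vertex $w^*$ of $H$ is visited twice, and its other vertices are visited once. From any of these other vertices, membership propagates in both directions. It cannot reach $u_0$, so it reaches $w^*$ on both sides. Hence $H$ is the shorter cycle between the two visits to $w^*$. ∎

Apply Lemmas 11 and 12 to the lengths $3,\dots,\ell$ and solve the triangular system. This writes $\chi_{C_\ell}$ as a combination of $Z_3,\dots,Z_\ell$ with bounded coefficients, plus a constant and an $L^2$ error of $o(1)$. Theorem 1(3) follows. ∎

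### B.6 Proof of Theorem 1(4)

Take $\theta=6(|F|+2)$, and define
$$\Delta'_{uv}:=\sum_{|S|\le j/2}\ \prod_{g\in S}(1-P^g_{uv})\prod_{g\notin S}P^g_{uv}.$$
The same sum over all $S\subseteq[j]$ equals one. Work on the event of Lemma 10. For $u\ne v$, every included term has at least $j/2$ factors of size at most $m^{-1/3}$. For $u=v$, the same holds for every omitted term. All factors have size at most two. Therefore
$$|\Delta'_{uv}-I_{uv}|\le4^jm^{-j/6}=n^{-|F|-2+o(1)}.$$

Orient the edges of $F$, and replace each factor $A$ in $\hom(F,G)$ by $A\Delta'$. Each entry changes by at most $n^{-|F|-1+o(1)}$, so the count changes by at most $n^{-1+o(1)}$.

The matrix $A\Delta'$ is a fixed combination of the rank-one matrices $(Ax_\tau)x_\tau^\top$. On expanding, each edge of $F$ is cut and replaced by trees attached to its two ends. What remains is a forest of order at most $|F|+|E(F)|(2jb+1)=O(\ln n)$. Lemma 7 completes the proof. ∎

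## C Proofs for Section 4

*Proof of Theorem 4(1).* We use Maurey's sampling argument [25]. For large $n$, the separated set contains both labels, so $r\ge\lambda$. Translate $\psi$ so that the ball is centered at the origin. Let $w$ be the unit normal of a separating hyperplane with margin $\lambda$.

Sample $k:=\lceil2r^2/(\delta\lambda^2)\rceil$ coordinates independently, taking $i$ with probability $w_i^2$, and average the values $\psi_i(G)/w_i$. This is an unbiased estimate of $\langle w,\psi(G)\rangle$. On the separated set, its variance is at most $r^2/k$. By Chebyshev's inequality, it falls on the wrong side of the hyperplane with probability at most $\delta/2$.

Running the $k$ schemes one after another gives capacity at most $k\kappa$ and accuracy at least $\frac12+\frac\delta2$. By Theorem 2, $k\kappa$ cannot be $o(n)$ along any subsequence. ∎

*Proof of Theorem 4(2).* Let $F=C_\ell$, and consider $h_\tau$ from (4). The expectation $\mathbb E_\eta[x_T(u)x_T(v)x_T(u')x_T(v')]$ is at most $4$ when the four vertices can be split into equal pairs, and is $O(\eta)$ otherwise. By Lemma 9,
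$$\mathbb Eh_\tau^2\le Cn4^j+Cn^3(C\eta)^{j-1}=n^{1+o(1)}.$$
Use the coordinates $\psi_\tau:=|\beta_\tau|^{1/2}h_\tau$ for all lengths $3,\dots,\ell$. Then $\mathbb E\|\psi\|^2\le n^{1+o(1)}$. By Section B.5, $\chi_{C_\ell}$ is approximated in $L^2$ by an affine function $\langle w,\psi\rangle+w_0$ with $\|w\|^2=O(j)$.

Since $\chi_{C_\ell}$ is asymptotically normal, there is a constant $\delta'>0$ for which the following holds with probability at least $1-\delta$. The affine function has the correct sign and absolute value at least $\delta'$, and $\|\psi\|^2\le n^{1+o(1)}$. Taking $\lambda=\delta'/\|w\|$ gives the claimed ratio.

It remains to bound the capacity of one coordinate. By Lemma 7, all vectors $x_T$ are determined by the products $Af_{T'}$ with $|T'|\le b+1$. Computing these takes capacity $n^{o(1)}$. The entries of $x_\tau$ have size $e^{O(\ln^2n)}$, so rounding them to multiples of $2^{-\lceil\ln^3n\rceil}$ changes $h_\tau$ by $n^{-\omega(1)}$. This does not affect the bounds above.

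Finally, expand the path as in Lemma 7. The rounded $h_\tau$ becomes a combination of $O(1)$ vertex-weighted counts of forests of order at most $\ell+1$. These take $O(1)$ further steps, with messages of $O(\ln^3n)$ bits. No step uses identifiers. ∎

*Proof of Corollary 5.* The learner uses $D=(\beta+o(1))\log_\alpha n$. For $\beta<2$, apply Theorem 1(1), treating the training set as the seed.

For a cycle and $\beta>2$, Theorem 1(3) gives an affine function of $\Phi_D$ that approximates $\chi_F$ in probability. For general $F$, inclusion–exclusion writes $\chi_F$ as a combination, with bounded coefficients, of homomorphism counts of graphs of order at most $|F|$. So Theorem 1(4) gives such an approximation once $\beta$ is large enough.

Since $\chi_F$ is asymptotically normal, in both cases some halfspace has error $o(1)$. Empirical risk minimization over a class of VC dimension $d$ has expected excess error $O(\sqrt{d/s})$ [26]. Here $d\le s/\ln s+1$, so the learner's expected error tends to zero. ∎
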